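\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hth}{\hat{\theta}}

\title{\bf Fast Global Convergence via the Averaged Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qu, Li and Xu showed that gradient descent, SVRG and SAGA converge linearly to the global minimizer of the non-convex empirical loss in binary classification and robust regression. We give a short, self-contained proof. Although the Hessian may be indefinite, its average over any segment from a feasible point to the empirical minimizer is positive definite. Every gradient step therefore contracts the distance to that minimizer, and one induction handles both stochastic methods. The proof also lowers the dependence on the condition number from quadratic to linear, which answers a question of those authors.
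\end{abstract}

\section{Introduction}

Non-convex optimization is intractable in the worst case, but it can be easy when the data come from a statistical model. A basic instance is the M-estimator
\begin{equation}\label{eq:erm}
\hth=\arg\min_{\|\theta\|\le r}R_n(\theta),\qquad
R_n(\theta)=\frac1n\sum_{i=1}^n\ell_i(\theta),\qquad \theta\in\R^p .
\end{equation}
We study two examples. In binary classification, $\ell_i(\theta)=(y_i-\zeta(\ip{\theta}{x_i}))^2$ for an increasing link $\zeta$, such as the logistic function. In robust regression, $\ell_i(\theta)=\rho(y_i-\ip{\theta}{x_i})$ for a loss $\rho$ that may be bounded, such as Tukey's bisquare.

Qu, Li and Xu \cite{qlx} proved that in both examples, once $n\gtrsim p\log n$, gradient descent reaches accuracy $\varepsilon$ with $\cO(n\kappa^2\log\frac1\varepsilon)$ gradient evaluations, where $\kappa$ is an effective condition number. For the variance reduction methods SVRG \cite{svrg} and SAGA \cite{saga} their bound is $\cO((n+n^{2/3}\kappa^2)\log\frac1\varepsilon)$. Their proof has two phases. Far from the true parameter $\theta^*$ it tracks the population loss, and near $\theta^*$ it uses strong convexity of $R_n$. Each algorithm is analyzed in each phase, and each stochastic method needs its own potential function with recursively defined coefficients.

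We replace all of this by one fact about the \emph{averaged Hessian}
\begin{equation}\label{eq:H}
H_n(\theta,\theta')=\int_0^1\nabla^2R_n\big(\theta'+t(\theta-\theta')\big)\,dt,
\qquad
\nabla R_n(\theta)-\nabla R_n(\theta')=H_n(\theta,\theta')(\theta-\theta').
\end{equation}
The symmetric matrix $H_n(\theta,\hth)$ is positive definite for every feasible $\theta$. A gradient step multiplies the error $\theta-\hth$ by $I-\eta H_n(\theta,\hth)$, so the analysis is essentially that of least squares.

\medskip\noindent\textbf{Summary of contribution:}
\begin{itemize}
\item We prove the main theorems of \cite{qlx}, with the same sample size, failure probability and algorithm parameters. The proof has one phase and tracks only the squared distance to $\hth$. It quotes only textbook facts, chiefly Bernstein's inequality and the size of a net of a ball.
\item We obtain the better complexities $\cO(n\kappa\log\frac1\varepsilon)$ and $\cO((n+n^{2/3}\kappa)\log\frac1\varepsilon)$. Whether the latter is attainable is asked in \cite[remarks after Theorem 2]{qlx}.
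\item We account for iterates that leave the feasible ball, a possibility that \cite{qlx} does not address.
\end{itemize}

\section*{Related work}

The models come from Mei, Bai and Montanari \cite{mbm}, who proved uniform convergence of gradients and Hessians and deduced linear convergence of gradient descent. Their global estimate, reused in \cite{qlx}, is $\ip{\nabla R(\theta)}{\theta-\theta^*}\gtrsim\|\theta-\theta^*\|^2$ for the population loss $R$. It bounds the population averaged Hessian in the single direction $\theta-\theta^*$. Our Lemma~\ref{lem:pop} runs their truncation argument in all directions, and the resulting matrix inequality survives the replacement of $R$ by $R_n$ and of $\theta^*$ by $\hth$. Lemma~\ref{lem:conc} is a fixed-accuracy version of their covering argument. Foster, Sekhari and Sridharan \cite{fss} use gradient domination of $R$ in the same models to bound the excess risk, rather than the distance to $\hth$.

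Averaging the Hessian along a segment is a classical way to prove local contraction; see for example \cite{mwcc}. The closest global use we know is by Oymak \cite{oymak}, who writes the gradient of a noiseless problem with an increasing link through divided differences. There each sample contributes a positive semidefinite matrix and $\hth=\theta^*$. Neither holds with noise.

On the algorithmic side, the potential functions in \cite{qlx} come from Reddi et al.\ \cite{reddi1,reddi2}. One could deduce a Polyak--{\L}ojasiewicz (PL) inequality from \cite{mbm} and then quote those papers, but this only moves the two regions and the potential functions into the citations. Hofmann et al.\ \cite{hofmann} view SAGA and a variant of SVRG as one method with different memory rules. Beznosikov et al.\ \cite{bgbl} analyze such methods through the distance to the solution plus a memory term, assuming one-point conditions of the kind that we prove in Theorem~\ref{thm:land}. We treat stored points as past iterates of random age, as do Leblond et al.\ \cite{asaga} and, through a high-probability bound on the age, Zhu et al.\ \cite{zhm}. Theorem~\ref{thm:free} follows Oymak and Soltanolkotabi \cite{os} in using a martingale to confine the iterates.

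\section{Problem setup and Assumption}

The pairs $(x_i,y_i)$ are $n\ge2$ independent copies of $(X,Y)$. Norms are Euclidean or operator norms, and $B(s)$ is the closed ball of radius $s$ about the origin. In both models $\|\theta^*\|\le r/3$, and $X$ is centered with
\begin{equation}\label{eq:X}
\E e^{\ip{u}{X}}\le e^{\tau^2\|u\|^2/2}\quad(u\in\R^p),\qquad
\E XX^T\succeq\underline{\gamma}\tau^2I,\qquad 0<\underline\gamma<1 .
\end{equation}

\noindent\textbf{Binary classification:} Here $Y\in\{0,1\}$ and $\Prob(Y=1\mid X)=\zeta(\ip{\theta^*}{X})$.
\begin{assumption}\label{as:bin}
The link $\zeta:\R\to[0,1]$ has three derivatives, each bounded by $L_\zeta$ in absolute value, and $\zeta'>0$ everywhere.
\end{assumption}

\noindent\textbf{Robust regression:} Here $Y=\ip{\theta^*}{X}+\epsilon$, with $\epsilon$ symmetric and independent of $X$.
\begin{assumption}\label{as:rob}
The score $\psi=\rho'$ is odd and is nonnegative on $[0,\infty)$, and $|\psi|,|\psi'|,|\psi''|\le L_\psi$. The function $g(z)=\E\psi(z+\epsilon)$ is positive for $z>0$, and $g'(0)>0$.
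\end{assumption}

We write $L$ for a common Lipschitz constant of the gradients $\nabla\ell_i$. It may depend on the sample and typically grows with $p$. A \emph{model constant} is a positive number that depends only on $r,\tau,\underline\gamma$ and on $\zeta$ (respectively $\psi,g$), and so not on $n$ or $p$. The constants in our complexity bounds $\cO(\cdot)$ are absolute.

The statements in \cite{qlx} list fewer dependencies for $\mu_0$ and call the constants in the sample size and probability absolute. Its proofs, however, produce model constants, and this cannot be avoided. With the logistic link and $X=\pm1$, the gradient at $\theta=r$ is $\cO(e^{-r})$. And for any given $n$, the loss $R_n$ is most likely constant if $\Prob(X=0)$ is close enough to one.

\section{Algorithm and Analysis}

Let $\Pi$ be the Euclidean projection onto the feasible set $\Omega=B(r)$. Gradient descent is $\theta_{k+1}=\Pi(\theta_k-\eta\nabla R_n(\theta_k))$. One \emph{call} of SVRG or SAGA starts from $\theta_0$ and makes $N$ steps
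\begin{equation}\label{eq:step}
\theta_{k+1}=\Pi(\theta_k-\eta v_k),\qquad
v_k=\frac1b\sum_{i\in I_k}\big(\nabla\ell_i(\theta_k)-\nabla\ell_i(\alpha_i^k)\big)+\frac1n\sum_{i=1}^n\nabla\ell_i(\alpha_i^k).
\end{equation}
Here $I_k$ is a fresh uniform minibatch of size $b\le n$, drawn with or without replacement. The methods differ in the stored points $\alpha_i^k$.
\begin{itemize}
\item \textbf{SVRG} with epoch length $m$ and budget $T$ has $b=1$, $N=m\lceil T/m\rceil$ and $\alpha_i^k=\theta_{m\lfloor k/m\rfloor}$.
\item \textbf{SAGA} with budget $K$ has $N=K$ and $\alpha_i^0=\theta_0$. At step $k$ it draws a second, independent minibatch $J_k$ of size $b$, sets $\alpha_i^{k+1}=\theta_k$ for $i\in J_k$, and keeps the other stored points.
\end{itemize}
A call returns one of $\theta_0,\dots,\theta_{N-1}$, chosen uniformly. It costs $\cO(n+bN)$ evaluations of the $\nabla\ell_i$, provided $m\ge n$ in SVRG. The full algorithm chains the calls: $\theta^{(j+1)}$ is the output of a call started at $\theta^{(j)}$.

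The \emph{gradient complexity} is the number of evaluations that reduces $\E\|\theta-\hth\|^2$ by a factor $\varepsilon\le 1/2$, from any start in $B(r)$. The expectation is over the algorithm's choices, with the sample fixed.

These are the algorithms of \cite{qlx} with the constraint in \eqref{eq:erm} enforced. The pseudocode there omits $\Pi$, while the proof takes for granted that all iterates lie in $B(r)$, in which case $\Pi$ does nothing. Theorem~\ref{thm:free} treats the stochastic methods with neither the projection nor that premise.

\subsection{Theoretical results}

The first theorem collects what we need to know about the landscape.

\begin{theorem}[Averaged Hessian]\label{thm:land}
Under either assumption there are model constants $\mu_0,M,C,c$ such that, if $n\ge Cp\log n$, the following holds with probability at least $1-e^{-cn}$. Problem \eqref{eq:erm} has a unique solution $\hth$, and for all $\theta\in B(4r)$,
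\begin{gather}
\nabla R_n(\theta)=H_n(\theta,\hth)(\theta-\hth),\qquad \mu_0I\preceq H_n(\theta,\hth)\preceq LI,\label{eq:pd}\\
\frac1n\sum_{i=1}^n\|\nabla\ell_i(\theta)-\nabla\ell_i(\hth)\|^2\le LM\|\theta-\hth\|^2.\label{eq:var}
\end{gather}
\end{theorem}

Put $\kappa=L/\mu_0$, so that $\kappa\ge1$ on this event. The next result contains \cite[Theorem 2]{qlx}.

\begin{theorem}[Binary classification]\label{thm:bin}
Under Assumption~\ref{as:bin} there are model constants $\mu_0,C,c$ such that, if $n\ge Cp\log n$, the following hold with probability at least $1-e^{-cn}$.
\begin{itemize}
\item Gradient descent with $\eta=\frac1{2L}$, with or without $\Pi$, has gradient complexity $\cO(n\kappa\log\frac1\varepsilon)$.
\item If $\kappa^2\ge n^{1/3}$, then SVRG with $\eta=\frac{2}{5Ln^{2/3}}$, $m=\lfloor1.25n\rfloor$ and $T=\lceil20n^{2/3}\kappa^2\rceil$ has gradient complexity $\cO((n+n^{2/3}\kappa^2)\log\frac1\varepsilon)$.
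\item If $\kappa^2\ge n^{1/3}$, then SAGA with $\eta=\frac1{5L}$, $b=\lceil n^{2/3}\rceil$ and $K=\lceil15\kappa^2\rceil$ obeys the same bound.
\item For every $\kappa$, changing only the budgets to $T=\lceil10(n+n^{2/3}\kappa)\rceil$ and $K=\lceil10(n^{1/3}+\kappa)\rceil$ gives both methods gradient complexity $\cO((n+n^{2/3}\kappa)\log\frac1\varepsilon)$.
\end{itemize}
\end{theorem}

We add two comments.
\begin{itemize}
\item Since $\nabla R_n(\hth)=0$, we have $R_n(\theta)-R_n(\hth)\le\frac L2\|\theta-\hth\|^2$. The same rates therefore hold for the objective gap.
\item With \eqref{eq:pd} this gives $\|\nabla R_n(\theta)\|^2\ge\frac{2\mu_0^2}{L}(R_n(\theta)-R_n(\hth))$. The PL condition, whose failure is noted in \cite{qlx}, thus does hold on the feasible ball. We will not use it.
\end{itemize}

The counterpart for regression contains \cite[Theorem 3]{qlx}.

\begin{theorem}[Robust regression]\label{thm:rob}
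Under Assumption~\ref{as:rob}, all conclusions of Theorem~\ref{thm:bin} hold with $m=\lfloor2.5n\rfloor$ in SVRG and $b=\lceil2n^{2/3}\rceil$ in SAGA.
\end{theorem}

The last result is a supplement, and the theorems above do not depend on it.

\begin{theorem}[No projection]\label{thm:free}
Fix a sample in the event of Theorem~\ref{thm:bin} or~\ref{thm:rob}. Run SVRG or SAGA from $\theta^{(0)}\in B(r)$, with any of the parameter choices given there but without $\Pi$. There is an event $\mathcal G$, of probability at least $1-288(M/\mu_0)n^{-1/3}$ over the algorithm's choices, such that
\[
\E\big[\mathbf 1_{\mathcal G}\|\theta^{(j)}-\hth\|^2\big]\le2^{-j}\|\theta^{(0)}-\hth\|^2\qquad\text{for all }j.
\]
\end{theorem}

Some exceptional event is necessary. Appendix~\ref{app:free} gives an instance in which SVRG without projection does not converge in expectation.

\section{Roadmap of the proof}

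In both models the loss depends on $\theta$ through the prediction $a=\ip{\theta}{X}$. Given $X$, its expected derivative in $a$ is a positive multiple $w$ of the prediction error $\ip{\theta-\theta^*}{X}$. Hence $\E H_n(\theta,\theta^*)=\E[wXX^T]$ is positive definite (Lemma~\ref{lem:pop}). Positive definiteness tolerates perturbations of a small fixed size. A crude concentration bound (Lemma~\ref{lem:conc}) is therefore enough to pass to the sample and to move the endpoint from $\theta^*$ to $\hth$. This gives Theorem~\ref{thm:land}.

By \eqref{eq:pd}, an exact gradient step removes a fraction of order $\eta\mu_0$ of the squared error. By \eqref{eq:var}, sampling adds about $\eta^2LM/b$ times a recent squared error. Both stochastic methods have $\eta L/b\le n^{-2/3}$, and $M/\mu_0$ does not depend on $n$ or $p$. So the first effect dominates, and an induction finishes the proof (Lemma~\ref{lem:ind}).

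\section{Conclusion and future work}

For these two estimators, the global linear convergence of all three methods rests on the positivity of one matrix. The argument applies to any loss with properties (P1) and (P2) of Appendix~\ref{app:bin}. A natural next question is whether a restricted version of \eqref{eq:pd} gives an equally short analysis of sparse models with $p\gg n$.

\appendix

\section{Binary classification}\label{app:bin}

Write $\ell_i(\theta)=\phi(\ip{\theta}{x_i},y_i)$, and let $\phi',\phi''$ be derivatives in the first argument. We use only two properties of $\phi$.
\begin{itemize}
\item[(P1)] The functions $\phi'(\cdot,y)$ and $\phi''(\cdot,y)$ are $\beta$-Lipschitz and bounded by $\beta$ in absolute value.
\item[(P2)] There is a continuous $w:\R^2\to(0,\infty)$ such that, with $a^*=\ip{\theta^*}{x}$,
\[
\E[\phi'(a,Y)\mid X=x]=w(a,a^*)\,(a-a^*)\qquad\text{for all }a\in\R .
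\]
\end{itemize}
For $\phi(a,y)=(y-\zeta(a))^2$ we have $\phi'(a,y)=2\zeta'(a)(\zeta(a)-y)$, so both hold with
\[
\beta=6L_\zeta^2+2L_\zeta,\qquad w(a,a^*)=2\zeta'(a)\int_0^1\zeta'\big(a^*+t(a-a^*)\big)\,dt .
\]

We also use three textbook facts \cite[Sections 2.5--2.8 and 4.2]{hdp}.
\begin{itemize}
\item For a unit vector $u$, \eqref{eq:X} implies $\Prob(|\ip{u}{X}|>t)\le2e^{-t^2/(2\tau^2)}$, $\E\ip{u}{X}^2\le\tau^2$ and $\E\ip{u}{X}^4\le16\tau^4$.
\item (Bernstein) If $\E e^{|Z|/\nu}\le2$, then the mean of $n$ independent copies of $Z$ differs from $\E Z$ by more than $t$ with probability at most $2\exp(-c_0n\min\{t^2/\nu^2,t/\nu\})$, where $c_0>0$ is absolute.
\item The ball $B(s)$ contains an $h$-net with at most $(1+2s/h)^p$ points.
\end{itemize}

For deterministic $\theta,\theta'$, let $H(\theta,\theta')=\E H_n(\theta,\theta')$.

\begin{lemma}\label{lem:pop}
There is a model constant $\mu_0$ such that, for all $\theta\in B(4r)$ and $\theta'\in\R^p$,
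\[
H(\theta,\theta')\succeq\big(3\mu_0-4\beta\tau^3\|\theta'-\theta^*\|\big)I .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $u$ and put $a=\ip{\theta}{X}$, $a^*=\ip{\theta^*}{X}$. By (P2), the conditional mean of $\int_0^1\phi''(a^*+t(a-a^*),Y)\,dt$ given $X$ is $w(a,a^*)$. This is the fundamental theorem of calculus when $a\ne a^*$, and it extends to $a=a^*$ by continuity. Hence
\[
u^TH(\theta,\theta^*)u=\E\big[w(a,a^*)\ip{u}{X}^2\big].
\]
Let $w_0>0$ be the minimum of $w$ on the disc $a^2+a^{*2}\le s$, where $s=544r^2\tau^2/\underline\gamma$. Then $w\ge w_0(1-(a^2+a^{*2})/s)$ on all of $\R^2$. By Cauchy--Schwarz and $\|\theta\|^2+\|\theta^*\|^2\le17r^2$,
\[
u^TH(\theta,\theta^*)u\ge w_0\Big(\underline\gamma\tau^2-\frac{16\tau^4\cdot17r^2}{s}\Big)=\frac{w_0\underline\gamma\tau^2}{2}=:3\mu_0 .
\]
By (P1), replacing the endpoint $\theta^*$ by $\theta'$ changes the left side by at most
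$\beta\,\E[|\ip{\theta'-\theta^*}{X}|\ip{u}{X}^2]\le4\beta\tau^3\|\theta'-\theta^*\|$.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $f(a,y)$ be $\beta$-Lipschitz in $a$ with $|f|\le\beta$. Let $d\in\{1,2\}$ and $F_{\theta,u}(x,y)=f(\ip{\theta}{x},y)\ip{u}{x}^d$. For each model constant $\delta$ there are model constants $C,c$ such that, if $n\ge Cp\log n$, then with probability at least $1-e^{-cn}$,
\[
\Big|\frac1n\sum_{i=1}^nF_{\theta,u}(x_i,y_i)-\E F_{\theta,u}(X,Y)\Big|\le\delta\qquad\text{for all }\theta\in B(4r),\ u\in B(1).
\]
\end{lemma}

\begin{proof}
Below, $C',c'$ are model constants independent of $C$. A large $C$ ensures that $n$ is large and $p\le n$. Take $n^{-4}$-nets of the two balls, giving at most $e^{C'p\log n}$ pairs $(\theta,u)$. Since $|F_{\theta,u}(X,Y)|\le\beta(1+\ip{u}{X}^2)$, Bernstein's inequality applies with a model constant $\nu$. So the deviation is at most $\delta/2$ at all these pairs, except with probability $2e^{C'p\log n-c'n}$.

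Except with probability $2n^2e^{-n/(2\tau^2)}$, all coordinates of all $x_i$ lie in $[-\sqrt n,\sqrt n]$, so that $\|x_i\|\le n$. Also $\E\|X\|^4\le16\tau^4p^2$. As $F_{\theta,u}(x,y)$ is $2\beta(1+\|x\|)^3$-Lipschitz in each of $\theta$ and $u$, moving to the nearest pair of net points changes the deviation by at most $C'n^3\cdot n^{-4}\le\delta/2$. For large $C$, the two failure probabilities sum to at most $e^{-cn}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:land}]
Let $\delta=\min\{\mu_0,\ \mu_0r,\ \mu_0^2/(2\beta\tau^3)\}$. Apply Lemma~\ref{lem:conc} with $(f,d)=(\phi'',2)$, $(\phi',1)$ and $(\beta,2)$, and note that $\E\nabla R_n(\theta^*)=0$ by (P2). After adjusting $C$ and $c$, we have with probability at least $1-e^{-cn}$, for all $\theta,\theta'\in B(4r)$,
\[
\|H_n(\theta,\theta')-H(\theta,\theta')\|\le\mu_0,\qquad
\|\nabla R_n(\theta^*)\|\le\delta,\qquad
\frac\beta n\sum_ix_ix_i^T\preceq MI,
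\]
where $M=\beta\tau^2+\delta$. The first bound and Lemma~\ref{lem:pop} give
\begin{equation}\label{eq:low}
H_n(\theta,\theta')\succeq\big(2\mu_0-4\beta\tau^3\|\theta'-\theta^*\|\big)I .
\end{equation}

Let $\hth$ be any minimizer of $R_n$ on $B(r)$, and put $\Delta=\hth-\theta^*$. First-order optimality, \eqref{eq:H} and \eqref{eq:low} yield
\[
0\ge\ip{\nabla R_n(\hth)}{\Delta}=\ip{\nabla R_n(\theta^*)}{\Delta}+\Delta^TH_n(\hth,\theta^*)\Delta\ge-\delta\|\Delta\|+2\mu_0\|\Delta\|^2 .
\]
Thus $\|\Delta\|\le\delta/(2\mu_0)\le\min\{r/2,\ \mu_0/(4\beta\tau^3)\}$. It follows that $\hth$ is interior to $B(r)$, so $\nabla R_n(\hth)=0$, and that $H_n(\theta,\hth)\succeq\mu_0I$ by \eqref{eq:low}. Smoothness gives $H_n\preceq LI$, which proves \eqref{eq:pd}. Every minimizer is stationary, and \eqref{eq:pd} allows only one stationary point in $B(r)$, so $\hth$ is unique.

Finally, $\nabla\ell_i(\theta)-\nabla\ell_i(\hth)=\sigma_ix_ix_i^T(\theta-\hth)$, where $\sigma_ix_ix_i^T$ is the average of $\nabla^2\ell_i$ over the segment from $\hth$ to $\theta$. We have $|\sigma_i|\le\beta$ by (P1) and $|\sigma_i|\|x_i\|^2\le L$ by smoothness. The squared norm of the difference is therefore at most $L\beta\ip{x_i}{\theta-\hth}^2$. Averaging over $i$ gives \eqref{eq:var}.
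\end{proof}

From now on the sample is fixed in this event. For $\eta L\le1$ and $\theta\in B(4r)$, \eqref{eq:pd} gives
\begin{equation}\label{eq:contr}
\|\theta-\eta\nabla R_n(\theta)-\hth\|=\big\|\big(I-\eta H_n(\theta,\hth)\big)(\theta-\hth)\big\|\le(1-\eta\mu_0)\|\theta-\hth\| .
\end{equation}
The next lemma extends this contraction to both stochastic methods.

\begin{lemma}\label{lem:ind}
Let $\Pi$ project onto any closed convex set $\Omega\subseteq B(4r)$ that contains $\hth$ and the fixed start $\theta_0$. Suppose that $\eta L\le\min\{\frac12,\,bn^{-2/3}\}$, $n^{2/3}\ge12M/\mu_0$ and, for SVRG, $m\le2.5n$. Put
\[
\lambda=\min\Big\{\eta\mu_0,\frac{b}{5n}\Big\},\qquad
U_k=(1-\lambda)^k\|\theta_0-\hth\|^2,\qquad
\xi_k=v_k-\nabla R_n(\theta_k).
\]
Then $\E\|\theta_k-\hth\|^2\le U_k$ and $\E\|\xi_k\|^2\le6LMU_k/b$ for all $k$.
\end{lemma}

\begin{proof}
Write $\alpha_i^k=\theta_{k-A}$, where $A$ is the age of the stored point. The law of $A$ does not depend on $i$, the event $\{A=t\}$ is independent of $\theta_{k-t}$, and
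\begin{equation}\label{eq:age}
\E(1-\lambda)^{-A}\le2 .
\end{equation}
Indeed, in SVRG the age $A<m$ is deterministic and $(1-\lambda)^A\ge1-\lambda m\ge\frac12$. In SAGA, for $t<k$ the event $\{A=t\}$ depends only on $J_{k-t},\dots,J_{k-1}$, which are drawn after $\theta_{k-t}$ is formed, while for $t=k$ the point $\theta_0$ is fixed. Each step refreshes index $i$ with the same probability $q\ge1-(1-\frac1n)^b\ge\frac b{2n}\ge2\lambda$. So $A$ is dominated by a geometric variable on $\{1,2,\dots\}$, and the expectation is at most $q/(q-\lambda)\le2$.

Now assume that $\E\|\theta_t-\hth\|^2\le U_t$ for all $t\le k$, which is true for $k=0$. Let $D_i(\theta)=\|\nabla\ell_i(\theta)-\nabla\ell_i(\hth)\|^2$. Given the past, $\xi_k$ is a centered minibatch mean. Bounding its variance by a second moment, and then using \eqref{eq:var} and \eqref{eq:age}, we get
\begin{align*}
\E\|\xi_k\|^2&\le\frac1{bn}\sum_i\E\|\nabla\ell_i(\theta_k)-\nabla\ell_i(\alpha_i^k)\|^2
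\le\frac2{bn}\sum_i\Big(\E D_i(\theta_k)+\sum_{t=0}^k\Prob(A=t)\,\E D_i(\theta_{k-t})\Big)\\
&\le\frac{2LM}{b}\big(1+\E(1-\lambda)^{-A}\big)U_k\le\frac{6LM}{b}U_k .
\end{align*}
The projection does not increase the distance to $\hth$, and $\xi_k$ has conditional mean zero. Hence \eqref{eq:contr} gives
\[
\E\|\theta_{k+1}-\hth\|^2\le\Big((1-\eta\mu_0)^2+\frac{6\eta^2LM}{b}\Big)U_k
\le\Big(1-\frac32\eta\mu_0+\frac12\eta\mu_0\Big)U_k\le U_{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bin}]
By \eqref{eq:contr}, each step of gradient descent multiplies the distance to $\hth$ by at most $1-\frac1{2\kappa}$. Even without $\Pi$, the iterates thus stay within $2r$ of $\hth$, where \eqref{eq:contr} continues to apply. This proves the first item.

Enlarge $C$ so that $n^{2/3}\ge12M/\mu_0$ and $b\le n$. The stated parameters then satisfy the hypotheses of Lemma~\ref{lem:ind}. A call returns a uniformly chosen iterate, so whenever $N\ge2/\lambda$,
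\begin{equation}\label{eq:half}
\E\|\theta^{(j+1)}-\hth\|^2\le\frac1{\lambda N}\,\E\|\theta^{(j)}-\hth\|^2\le\frac12\,\E\|\theta^{(j)}-\hth\|^2 .
\end{equation}
For SVRG we have $2/\lambda=\max\{5n^{2/3}\kappa,\,10n\}$, and for SAGA we have $2/\lambda\le10\max\{\kappa,\,n^{1/3}\}$. The budgets in the second and third items are at least this large because $\kappa^2\ge\max\{\kappa,n^{1/3}\}$. Those in the fourth item are large enough by definition. In every case $\lceil\log_2\frac1\varepsilon\rceil$ calls suffice, each costing $\cO(n+T)$ for SVRG and $\cO(n+bK)$ for SAGA.
\end{proof}

\section{Robust regression}

\begin{proof}[Proof of Theorem~\ref{thm:rob}, and of Theorem~\ref{thm:land} under Assumption~\ref{as:rob}]
Here $\phi(a,y)=\rho(y-a)$ and $\phi'(a,y)=\psi(a-y)$, so (P1) holds with $\beta=L_\psi$. Because $\epsilon$ is symmetric, $\E[\phi'(a,Y)\mid X=x]=g(a-a^*)$ and $g$ is odd. So (P2) holds with
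\[
w(a,a^*)=\frac{g(a-a^*)}{a-a^*}\quad(a\ne a^*),\qquad w(a,a)=g'(0).
\]
Appendix~\ref{app:bin} used nothing else about the loss. Lemma~\ref{lem:ind} and the bounds on $2/\lambda$ also cover $m=\lfloor2.5n\rfloor$ and $b=\lceil2n^{2/3}\rceil$.
\end{proof}

Property (P1) asks only that $\psi'$ be Lipschitz, not differentiable. The proof therefore also covers Tukey's score, which has no second derivative at the cutoff.

\section{Removing the projection}\label{app:free}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Draw the output index of each call in advance, and freeze the call once that index is reached. This changes no output. Using the same random choices, run a second copy of the algorithm that projects onto $\Omega=\hth+B(3r)\subseteq B(4r)$. Let $\mathcal G$ be the event that this copy never touches the boundary of $\Omega$. On $\mathcal G$ the two runs coincide, so the error bound follows from \eqref{eq:half} for the copy.

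It remains to bound $\Prob(\mathcal G^c)$, and all iterates below belong to the copy. Let $V(\theta)=(\|\theta-\hth\|-2r)_+^2$ be the squared distance to $\hth+B(2r)$. It is $0$ at the start and $r^2$ on the boundary of $\Omega$. Neither the projection nor, by \eqref{eq:contr}, an exact gradient step increases $V$. If $z=\theta_k-\eta\nabla R_n(\theta_k)$ and $z'$ is its nearest point in $\hth+B(2r)$, then
\[
\E[V(\theta_{k+1})\mid\text{past}]\le\E[\|z-z'-\eta\xi_k\|^2\mid\text{past}]\le V(\theta_k)+\eta^2\,\E[\|\xi_k\|^2\mid\text{past}].
\]
Sum this over the steps of all calls, stopping at the first visit to the boundary or at a fixed horizon, and let the horizon tend to infinity. Lemma~\ref{lem:ind} and \eqref{eq:half} give
\[
r^2\,\Prob(\mathcal G^c)\le\frac{6\eta^2LM}{b\lambda}\sum_{j\ge0}2^{-j}(2r)^2
\le8r^2\Big(\frac{6M}{\mu_0}\cdot\frac{\eta L}{b}+\frac{30Mn}{L}\Big(\frac{\eta L}{b}\Big)^2\Big)
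\le288\,r^2\frac{M}{\mu_0}n^{-1/3},
\]
where the last step uses $\eta L/b\le n^{-2/3}$ and $L\ge\mu_0$.
\end{proof}

\noindent\textbf{The exceptional event cannot be dropped.}
Let $\psi\not\equiv0$ be smooth, odd, nonnegative on $[0,\infty)$ and supported in $[-1,1]$. Take standard Gaussian noise, $\theta^*=0$, $r=1$, and $X$ uniform on $\{\pm1\}^p$ with $p=\lceil n^{1/5}\rceil$. Assumption~\ref{as:rob} holds because $g(z)=\int_0^1\psi(t)(\varphi(t-z)-\varphi(t+z))\,dt$, where $\varphi$ is the Gaussian density. Also $L=p\|\psi'\|_\infty$, so $\kappa^2\ge n^{1/3}$ for large $n$.

Start SVRG without projection at the first basis vector $e_1$, and let $v=\nabla R_n(e_1)$. Over the sample, $\E v=g(1)e_1$ and $\E\|v-\E v\|_1\le pL_\psi/\sqrt n\to0$. Hence, with probability tending to one, every $i$ satisfies $x_{i1}\ip{x_i}{v}\ge g(1)/2$ and $|\epsilon_i|\le\log n$, and some $i_0$ has $x_{i_01}=1$ and $\epsilon_{i_0}>2$.

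For such a sample, $\nabla\ell_{i_0}$ vanishes on the ray $\{e_1-tv:t\ge0\}$. If SVRG draws $i_0$ throughout its first epoch, it therefore arrives at $\theta_m=e_1-m\eta v$, where $m\eta$ is of order $n^{2/15}$. For large $n$ this point lies outside $B(1)$ and all its residuals exceed $1$ in absolute value. Every $\nabla\ell_i$ vanishes there, so the algorithm never moves again. Since $N>m$, the first call returns this point with positive probability, and $\E\|\theta^{(j)}-\hth\|^2$ does not tend to zero.

\end{document}
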